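# Count-Based Discounting Can Freeze On-Line Policy Improvement in Partially Observable Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaakkola, Singh, and Jordan proposed an on-line algorithm that improves a stochastic policy while a Monte-Carlo evaluation is still running. We analyze it with their discount schedule, applied to each message-action pair through that pair's visit count, and with normalization by projection. Although the evaluation is consistent for a fixed policy, the combined algorithm can stop learning permanently. Take any ergodic problem with one message and two actions, and start at a policy that would be improved by using its rarer action more. With small constant or polynomially decreasing steps, the policy then converges, with high probability, to a point close to where it started. For general ergodic problems we prove a lower bound that holds from every start and for every constant step size. With probability one, the error does not decay even as fast as $(\log t)^{-c}$, $c>1$, at any nondegenerate local maximum that uses all actions, randomizes unevenly, and has nonzero reward variance.

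## 1 INTRODUCTION

A learner that cannot observe the state of its environment may have to act randomly in order to act well (Singh, Jaakkola, & Jordan, 1994). Jaakkola, Singh, and Jordan (1995) showed how a stochastic policy for such a partially observable Markov decision problem (POMDP) can be improved without estimating the state. They evaluate actions by averaging discounted returns, let the discount factor approach one, and shift probability toward the better actions. Their guarantee concerns a batch procedure in which the evaluation is completed first. For practical use they proposed running the two processes together, and they left the convergence of this on-line version unproved. Williams and Singh (1999) later tested a variation of the method.

Subsequent theory does not cover it. Actor-critic theorems usually let the evaluation adapt faster than the policy (Konda & Tsitsiklis, 2003), whereas here the policy takes constant steps and the evaluation averages over its whole history. The reversed order has been analyzed for temporal-difference evaluation of Markov problems with a fixed discount (Bhatnagar, Borkar, & Guin, 2023). The closest negative results concern greedy Monte-Carlo control (Oliviers & Vinnicombe, 2026) and the bias of temporal-difference critics under partial observability (Gözel, 2026). In our setting the evaluation is consistent for each fixed policy, the policy moves gradually, and every action is tried with positive frequency.

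We show that the on-line algorithm can fail nevertheless. An action that has been tried more often is evaluated over a longer horizon, so it receives more of the credit for any upward trend in the rewards. This spurious credit can cancel the true difference between two actions forever. We prove that it does so in a class that includes two-armed bandits and the standard two-state example for stochastic policies. We then derive from the same effect a logarithmic lower bound on the error in general POMDP's.

## 2 THE ON-LINE ALGORITHM

The sets of states, messages, and actions are finite, and rewards are bounded. At step $t$ the hidden state $s_t$ emits a message $m_t$. The learner draws $a_t$ from $\pi_t(\cdot|m_t)$ and receives a reward $r_t$.

A policy is *positive* if it gives every action positive probability at every message. We assume throughout that the problem is *ergodic*: under each positive policy the state chain is irreducible and aperiodic, and every message occurs. Let $R(\pi)$ be the average reward, $P^\pi(m)$ the message frequencies, and $Q^\pi(m,a)$ the undiscounted relative action values. By the policy improvement theorem of Jaakkola et al. (1995), moving probability from $a'$ to $a$ at message $m$ changes $R$ at the rate $P^\pi(m)[Q^\pi(m,a)-Q^\pi(m,a')]$.

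For a pair $j=(m,a)$, let $\chi_t(j)$ indicate its occurrence at step $t$ and let $K_t(j)$ count its occurrences. Let $\bar R_t$ be the mean of $r_1,\dots,r_t$. The evaluation is

$$\gamma_t(j)=1-K_t(j)^{-b},\qquad e_t(j)=\gamma_t(j)e_{t-1}(j)+\chi_t(j),\tag{1}$$

$$Q_t(j)=\frac1{K_t(j)}\sum_{i\le t}e_i(j)(r_i-\bar R_t),\qquad C_t(j)=\frac1{K_t(j)}\sum_{i\le t}e_i(j),\tag{2}$$

with all four quantities zero until $j$ first occurs. This is the closed form of recursions 4, 5, 7, and 8 of Jaakkola et al., with $m$ replaced by $(m,a)$ throughout. Their schedule has $b=1/4$ (the minus sign in the exponent is missing in print). We allow $0<b<1/3$. The policy update is

$$\pi_{t+1}(\cdot|m_t)=\operatorname{Proj}\big[\pi_t(\cdot|m_t)+\epsilon_tQ_t(m_t,\cdot)\big],\qquad \epsilon_t=\epsilon t^{-\nu},\quad 0\le\nu\le1.\tag{3}$$

The original proposal has $\nu=0$. In every case $\sum_t\epsilon_t=\infty$.

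The original description leaves the reward estimate and the normalization open. We use the running mean for the first. For the second we use Euclidean projection onto the distributions whose entries are at least $\delta$, where $\delta\ge0$ is an optional exploration floor. Subtracting a message value $V_t(m_t)$ inside the projection has no effect, so we omit it.

## 3 MONTE-CARLO EVALUATION OF A MOVING POLICY

We first explain the effect informally. The proofs do not rely on this explanation.

Suppose that the policy moves slowly and that $j$ occurs with frequency $f$. Then $e_i(j)$ is close to $f(fi)^b$, and equation 2 suggests

$$Q_t(j)\approx Q^\pi(j)+K_t(j)^b\,u_t,\qquad u_t=t^{-1-b}\sum_{i\le t}i^b(r_i-\bar R_t).\tag{4}$$

The statistic $u_t$ measures the trend in the rewards, in the following exact sense. Put $\lambda_i=i[(i+1)^b-i^b]$ and $\Lambda_t=\sum_{i\le t}\lambda_i$, and define the smoothed average $\tilde R_t=\Lambda_t^{-1}\sum_{i\le t}\lambda_i\bar R_i$. Summation by parts gives $t^{1+b}u_t=\Lambda_t(\bar R_t-\tilde R_t)$, and hence

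$$\tilde R_t-\tilde R_{t-1}=\frac{(1+b)^2}{b}\,\frac{u_t}{t}+O(t^{-2}).\tag{5}$$

If two actions both stay in use, their estimated values must agree on average. When their frequencies differ, equation 4 then forces $u_t$ to be of order $t^{-b}$. By equation 5 the total improvement after time $t$ is also of order $t^{-b}$, however far the policy is from a maximum. It remains to decide whether this balance is stable.

## 4 POLICY FREEZING THEOREM

Consider problems with one message and actions $0,1$. Let $p_t$ be the probability of action 1, and write $R(p)$ for the average reward.

**Theorem 1** *In any ergodic POMDP with one message and two actions, let the initial probability $p^\circ\in(\delta,1-\delta)$ satisfy*

$$(p^\circ-\tfrac12)\,R'(p^\circ)<0.$$

*For each $0<b<1/3$ there are $\epsilon_0,c>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $0\le\nu\le1$. With probability at least $1-\epsilon$, the policy generated by equations 1–3 converges and*

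$$\sup_{t\ge1}|p_t-p^\circ|\le\epsilon^{c}.$$

The proof is in the Appendix. The supremum is over all time, so the limit is neither a local maximum nor a stationary point. Both actions are sampled with positive frequency forever. With constant steps, the proof also gives $Q_t(1)-Q_t(0)\to0$, although the true difference stays bounded away from zero.

In the two-state example of Singh et al. (1994), the hidden state is the previous action, and the reward is one for changing the action and zero for repeating it. Thus $R(p)=2p(1-p)$, and the theorem applies to *every interior initial policy other than the optimum*. It also applies to every two-armed bandit started with a preference for the worse arm. The hypothesis is a strict inequality, so these failures survive small changes in the environment.

The constant step size is the hardest case. Averaging over the past turns a gradient method into a weakly damped oscillator (cf. Cabot, Engler, & Gadat, 2009). Here the lengthening horizon amplifies the reward noise until it overwhelms that damping. The policy stays confined because the traces in equation 1 lag behind it, which produces a stronger, nonlinear friction.

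The next result identifies the unequal horizons as the cause.

**Proposition 1** *Consider a two-armed bandit with unequal mean rewards, $0<\delta<1/2$, and $0<b<1/3$. Replace both discounts in equation 1 by $1-t^{-b}$. Then, for every $\epsilon>0$ and $0\le\nu\le1$, almost surely the better arm has probability $1-\delta$ from some time on.*

## 5 A LOWER BOUND FOR GENERAL POMDP'S

One might hope to avoid Theorem 1 by starting from the uniform policy or by tuning the step size. The next result holds for every start, every $\epsilon$, and any numbers of messages and actions.

**Theorem 2** *In an ergodic POMDP, let $\pi^*$ be a positive policy that respects the floor and has the following properties.*

1. *For some $k>0$, $R(\pi^*)-R(\pi)\ge k|\pi-\pi^*|^2$ for all nearby policies $\pi$ that respect the floor.*
2. *At some message, two actions have different probabilities, both greater than $\delta$.*
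3. *Under $\pi^*$, $\sigma^2=\lim_t t^{-1}\operatorname{Var}(r_1+\dots+r_t)>0$.*

*Let $1/4\le b<1/3$ and $0\le\nu\le3/4$. Then, for every initial policy, every $\epsilon>0$, and every $c>1$, the policies generated by equations 1–3 satisfy*

$$\limsup_{t\to\infty}\,(\log t)^c\,|\pi_t-\pi^*|=\infty\qquad\text{almost surely.}$$

In particular, convergence to $\pi^*$ at any polynomial rate has probability zero. Positivity is automatic when there is an exploration floor. For an example, pay an extra $1/2$ for action 1 in the two-state problem. The average reward is then strictly concave, and its maximum $p=5/8$ satisfies all three conditions when $\delta<3/8$.

## 6 CONCLUSIONS

With count-based discounts, the guarantee for batch policy improvement does not extend to the on-line algorithm. In one-message, two-action problems the policy can remain near a non-stationary starting point forever. In general problems it cannot approach the stochastic optima described in Theorem 2 at a polynomial rate.

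These results concern the algorithm as specified in Section 2. Theorem 2 does not exclude very slow convergence. Sharing one discount among the actions repairs the bandit case, but we do not know whether it gives convergence in general POMDP's.

## APPENDIX

### Four tools

Let $\zeta_t=(s_t,m_t,a_t,r_t,s_{t+1})$. A quantity is *predictable* at step $t$ if it is determined by the history through $s_t$. Policies below range over a compact set of positive policies.

**Averaging.** Let $g_t$ be predictable bounded functions, with stationary means $\bar g_t(\pi)$. Solving the Poisson equation for $\pi_t$ and summing by parts (Benveniste, Métivier, & Priouret, 1990) gives, on any time interval,

$$\sum[g_t(\zeta_t)-\bar g_t(\pi_t)]=\text{martingale}+O\Big(\max\|g_t\|+\sum\|g_{t+1}-g_t\|+\sum\|g_t\||\pi_{t+1}-\pi_t|\Big).\tag{6}$$

The martingale increments are $O(\|g_t\|)$. We may instead use the Poisson equation of a fixed $\pi^*$ and center at $\bar g_t(\pi^*)$. The last sum then becomes $\sum\|g_t\||\pi_t-\pi^*|$. We call this the *fixed-policy form*.

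**Concentration.** Suppose martingale increments have deterministic bounds $k_i$. By Azuma's inequality and a union bound, with probability $1-O(n^{-5})$ their sum over every interval ending at a time $t\ge n$ is $O((\log t\sum k_i^2)^{1/2})$. We use this for finitely many martingales. When a bound on the increments depends on a predictable condition, we apply the inequality to the martingale that omits the steps where the condition fails.

**Relaxation.** Suppose $X_{t+1}=(1-l_t)X_t+n_t+O(l_t\beta_t)$, where $0\le l_t\le1$. Divide time into blocks on which $\prod(1-l_t)\le1/2$. By summation by parts, each block at least halves the incoming value and adds at most a constant times the largest $\beta_t$ plus the largest absolute partial sum of the $n_t$. We use blocks of length of order $t^b$ when $l_t\asymp t^{-b}$, and dyadic blocks when $l_t$ is $1/t$ or $(1+b)/t$.

**Trace identities.** Fix a pair $j$. Equations 1 and 2 give $e_t\le K_t^b$, $C_t\le K_t^b$, $Q_t=O(K_t^b)$, and

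$$Q_t-Q_{t-1}=(r_t-\bar R_{t-1})\Big(\frac{e_t}{K_t}-\frac{C_t}{t}\Big)-\frac{\chi_tQ_{t-1}}{K_t}.\tag{7}$$

Let $h^{\pi,\gamma}(s)=\sum_{i\ge0}\gamma^iE_\pi[r_{1+i}-R(\pi)\mid s_1=s]$. By ergodicity, this function is bounded and Lipschitz in $(\pi,\gamma)$ for $\gamma\in[0,1]$. At step $t$, take $\gamma=\gamma_{t-1}$ and $h=h^{\pi_t,\gamma}$, and put

$$Y_t=r_t-R(\pi_t)+\gamma h(s_{t+1}),\qquad \xi_t^\gamma=Y_t-h(s_t),\qquad T_t=\gamma e_{t-1}h(s_t).$$

The $\xi_t^\gamma$ are bounded martingale differences. Since $e_t=\gamma e_{t-1}+\chi_t+O(1/K_t)$,

$$e_t[r_t-R(\pi_t)]=T_t-T_{t+1}+\gamma e_{t-1}\xi_t^\gamma+\chi_tY_t+O\big(t^b|\pi_{t+1}-\pi_t|+1/K_t\big).\tag{8}$$

Let $B_j(\pi,\gamma)$ be the stationary mean of $\chi_tY_t$. It is bounded and Lipschitz, and $B_j(\pi,1)=P^\pi(m)\pi(a|m)Q^\pi(j)$.

### Proof of Theorem 1

**Step 1: Coordinates.** Define

$$G_0(p)=\frac{b}{1+b}[p^b-(1-p)^b],\qquad \kappa(p)=-G_0(p)R'(p).$$

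The hypothesis says that $\kappa(p^\circ)>0$. Fix a compact interval $I\subset(\delta,1-\delta)$ with $p^\circ$ in its interior and $\kappa>0$ throughout. In particular $1/2\notin I$.

At the end of step $t$, put $p=p^{(1)}=p_{t+1}$, $p^{(0)}=1-p$, and

$$f_a=\frac{K_t(a)}t,\quad z_a=\frac{e_t(a)}{K_t(a)^b},\quad c_a=\frac{C_t(a)}{t^b},\quad q_a=\frac{Q_t(a)}{t^b},\quad d_a=z_a-p^{(a)}.$$

Write $f=f_1$ and $y=p-f$, and set

$$\Omega=(\epsilon_tt^{1+b}/2)^{1/2},\qquad v=\Omega(q_1-q_0),\qquad \omega=\Omega/t,\qquad\mu=t^b\omega.$$

Let $\alpha=\alpha_t=t^{-\eta}$, where $0<\eta\le\min(b,1-3b)/30$ will be fixed in Step 5. For $\epsilon\le1$, the quantities $\omega$, $\mu$, and $t^{-b/2}\sqrt{\log t}$ are all $O(\alpha^{10})$. Implied constants do not depend on $\epsilon$ or $\nu$.

Let $\Delta$ denote the change during the next step. Let $\chi_a$ and $r$ be the data of that step, and put $z_a^+=z_a+\Delta z_a$. For large $t$, while $f\in I$ and $|y|,|v|\le\alpha$, the floor is inactive. Equations 1–3 and 7 then give

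$$\begin{aligned}
\Delta p&=\omega v+O(\omega^2+\omega/t),\qquad \Delta z_a=(\chi_a-z_a)/(f_at)^b+O(1/t),\\
t\Delta f&=\chi_1-f+O(1/t),\qquad\quad\ t\Delta\bar R=r-\bar R+O(1/t),\\
t\Delta c_a&=f_a^{b-1}z_a^+-(\chi_a/f_a+b)c_a+O(1/t),\\
t\Delta q_a&=(r-\bar R)(f_a^{b-1}z_a^+-c_a)-(\chi_a/f_a+b)q_a+O(1/t).
\end{aligned}\tag{9}$$

Consequently

$$\begin{aligned}
\Delta v={}&\omega\Big[(r-\bar R)(f_1^{b-1}z_1^+-f_0^{b-1}z_0^+-c_1+c_0)-q_0\frac{\chi_1-f}{f_1f_0}\Big]\\
&-\Big(\frac{\chi_1}{f}-\frac{1-b-\nu}2\Big)\frac vt+O(\omega/t+t^{-2}).
\end{aligned}\tag{10}$$

Each of $p,v,f,\bar R,c_a,q_a$ is bounded and changes by $O(\omega+1/t)$ per step.

**Step 2: The slow variables.** Let $n=\lceil\epsilon^{-1/4}\rceil$ and $t_0=n^2$. Let $\tau$ be the first $t\ge n$ at which $f\notin I$ or $N:=y^2+v^2>\alpha^2$. We work on the event that the concentration bounds hold from time $n$. For small $\epsilon$ it has probability at least $1-\epsilon$.

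For $t\le t_0$ we have $|p-p^\circ|=O(\epsilon t^{1+b})$ and $|v|=O(\Omega)$. Together with concentration for the counts, this shows that $\tau>t_0$ and that $y$, $v$, and $f-p^\circ$ are $O(\alpha^{10})$ at time $t_0$. Since $\Delta f=(y+\chi_1-p)/(t+1)$,

$$|f-p^\circ|=O(\alpha_{t_0})\qquad(t_0\le t\le\tau).\tag{11}$$

Thus, for small $\epsilon$, a finite $\tau$ requires $N_\tau>\alpha_\tau^2$.

By equation 9,

$$\Delta d_a=\frac{-d_a+\chi_a-p^{(a)}}{(f_at)^b}+O(\omega+1/t).$$

Relaxation gives $d_a=O(\alpha^{10})$ for $2n\le t\le\tau$.

In the remaining recursions of equation 9, replace $z_a^+$ by $p^{(a)}$. Then use equation 6 to replace $\chi_a$ and $r$ by $p^{(a)}$ and $R(p)$. The errors sum to $O(\alpha^{10})$ on any part of a dyadic block. The resulting mean drifts are as follows, each row using the bounds in the rows above it.

| $X$ | mean of $t\Delta X$ | bound on $X$ |
|---|---|---|
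| $c_a-f_a^b/(1+b)$ | $-(1+b)X+O(\alpha)$ | $O(\alpha)$ |
| $\bar R-R(f)$ | $-X+O(\alpha^2)$ | $O(\alpha^2)$ |
| $q_a$ | $-(1+b)X+O(\alpha)$ | $O(\alpha)$ |
| $q_1/f_1^b-q_0/f_0^b$ | $-(1+b)X+O(\alpha^2)$ | $O(\alpha^2)$ |

In the last row, the term $\frac b{1+b}[R(p)-\bar R]$ is common to both actions and cancels. The bounds follow by relaxation. A transient started at time $t'$ is $O(t'/t)$, so all the bounds hold on $[t_0,\tau]$. Since $q_1-q_0=v/\Omega$ and $f$ is bounded away from $1/2$, the last row also gives

$$q_0=O(\alpha^2+\alpha/\Omega).\tag{12}$$

**Step 3: Energy.** Using the current slow variables and discounts $\gamma_a$, define

$$G(x)=f_1^{b-1}x-f_0^{b-1}(1-x)-c_1+c_0,$$

$$F(x)=[R(x)-\bar R]G(x)-q_0\frac{x-f}{f_1f_0}+t^{-b}\Big[\frac{B_1(x,\gamma_1)}{f_1}-\frac{B_0(x,\gamma_0)}{f_0}\Big],$$

and $U=-\int_f^pF(x)\,dx$. With $\kappa=\kappa(f)$, Step 2 gives

$$G(p)=G_0(f)+O(\alpha),\qquad F(p)=-\kappa y+O(\alpha^2),\qquad U=\tfrac12\kappa y^2+O(\alpha^3).\tag{13}$$

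Put $\rho=1/t+\mu\omega$. Write $X\simeq X'$ if the sum of $X-X'$ over every interval $[t',t'')\subset[t_0,\tau)$ with $t''\le2t'$ is

$$O\Big(\alpha_{t'}^{10}\big(1+\textstyle\sum\rho\big)\Big).$$

Three kinds of terms are negligible in this sense.

- Terms of size $O(\alpha^{10}\rho)$. These include $(\omega+1/t)^2=O(t^{-b}\rho)$ and $\mu/t$.
- Increments of a sequence of size $O(\alpha^{10})$.
- Martingale differences of size $O(\omega+1/t)$. Their sum is $O(\sqrt{t^{-b}\log t\sum\rho})$.

By equation 6, we may therefore replace a function of the next step's data by its stationary mean whenever that function has size $O(\omega+1/t)$ and changes by $O((\omega+1/t)^2)$ per step.

Now $\Delta(v^2/2)\simeq v\Delta v$. In equation 10, only the terms containing $z_a^+$ need more than this averaging. Split $r-\bar R$ into $r-R(p)$ and $R(p)-\bar R$.

For the first part, multiply equation 8 by $\omega vt^{-b}/f_a$ and sum the $T$ terms by parts. Their boundary terms are $O(\omega)$, and their remainders are $O(\omega^2+\omega/t)$. Thus

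$$\omega vf_a^{b-1}z_a^+[r-R(p)]\simeq\omega vt^{-b}B_a(p,\gamma_a)/f_a.$$

For the second part, rewrite the recursion for $z_a$ as

$$z_a^+-p^{(a)}=(\chi_a-p^{(a)})-[(f_at)^b-1](\Delta p^{(a)}+\Delta d_a)+O(t^{b-1}),$$

and multiply by $\omega vf_a^{b-1}[R(p)-\bar R]$. The first and last terms on the right are negligible. So is the $\Delta d_a$ term, by summation by parts: its coefficient is $O(\mu)$ and changes by $O(\mu\omega+\mu/t)$, while $d_a=O(\alpha^{10})$. The $\Delta p^{(a)}$ term remains. With $H=f_1^{2b-1}+f_0^{2b-1}$, we obtain

$$\Delta(v^2/2)\simeq\omega vF(p)-\mu\omega Hv^2[R(p)-\bar R]-\frac{(1+b+\nu)v^2/2+O(\alpha^3)}t.\tag{14}$$

Next consider $U$. We have $\partial U/\partial p=-F(p)$ and $\partial U/\partial\bar R=G_0(f)y+O(\alpha^2)$. The mean drift of $\bar R$ is $[R'(f)y+O(\alpha^2)]/t$. At fixed $p$, the contribution to $U$ of the last term of $F$ changes by only $O(t^{-1-b})$. The rest of $U$ has derivatives $O(\alpha^2)$ in $f,c_a,q_0$, and these variables have mean drifts $O(\alpha/t)$. Hence

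$$\Delta U\simeq-\omega vF(p)-\frac{\kappa y^2+O(\alpha^3)}t.\tag{15}$$

**Step 4: Nonlinear friction.** The middle term of equation 14 has no fixed sign. We remove it by perturbing the energy (cf. Kushner, 1984). Let

$$J_1=\frac{\mu Hv^3}{3G(p)},\qquad J_2=\mu vy^3.$$

The denominator is bounded away from zero by equation 13. Because of the factor $\mu$, changes in the slow variables are negligible here, and $z_a^+$ may be replaced by $p^{(a)}$. Writing $G'=f_1^{b-1}+f_0^{b-1}>0$, we find

$$\Delta J_1\simeq\mu\omega H\Big[\frac{v^2F(p)}{G(p)}-\frac{G'v^4}{3G(p)^2}\Big],\qquad \Delta J_2\simeq\mu\omega\,[3v^2y^2-\kappa y^4+O(\alpha^5)].$$

By equation 12, $F(p)/G(p)=R(p)-\bar R+O(\alpha^3+\alpha^2/\Omega)$. The first term of $\Delta J_1$ therefore cancels the middle term of equation 14, up to $O(\mu\omega\alpha^5+\mu/t)$.

Also $3v^2y^2\le\kappa y^4/2+9v^4/(2\kappa)$. Choose a small constant $k_0>0$ and put $W=v^2/2+U+J_1+k_0J_2$. There are then positive constants $k_1,k_2,k_3$, independent of $\eta$, such that

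$$k_1N-O(\alpha^3)\le W\le k_2N+O(\alpha^3),\tag{16}$$

and, up to negligible terms,

$$\Delta W\le-k_3\big(N/t+\mu\omega N^2\big)+O\big(\alpha^3/t+\mu\omega\alpha^5\big).\tag{17}$$

**Step 5: No exit.** Suppose $\tau<\infty$, and put $\vartheta=k_1/(4k_2)$. Let $t_1$ be the earliest time after $t_0$ such that $N>\vartheta\alpha^2$ throughout $[t_1,\tau]$. One step changes $N$ by $O(\alpha^{10})$, so $W_{t_1}\le k_1\alpha_{t_1}^2/3$ for small $\epsilon$.

On $[t_1,\tau)$ the right side of equation 17 is at most $-2k_4(\alpha^2/t+\mu\omega\alpha^4)$, where $k_4=k_3\vartheta^2/4$. Summed over dyadic blocks, the negligible terms contribute $O(\alpha_{t_1}^{10}+\sum\alpha^{10}\rho)$. For small $\epsilon$ it follows that

$$W_\tau\le\tfrac12k_1\alpha_{t_1}^2-k_4\sum_{t_1\le t<\tau}\alpha_t^2/t.$$

Now $\alpha_{t_1}^2-\alpha_\tau^2\le2\eta\sum\alpha_t^2/t$. Fixing $\eta\le k_4/k_1$ gives $W_\tau\le k_1\alpha_\tau^2/2$. This contradicts equation 16, because $N_\tau>\alpha_\tau^2$.

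Hence $\tau=\infty$. The series $\sum y/(t+1)$ and $\sum(\chi_1-p)/(t+1)$ converge, so $f$ converges. Since $|y|\le\alpha$, the policy has the same limit. Equation 11 and the estimate before $t_0$ bound its displacement by $O(\epsilon^{\eta/2})$, which proves the theorem with $c=\eta/3$. When $\nu=0$ we also have $Q_t(1)-Q_t(0)=t^bv/\Omega\to0$. $\square$

### Proof of Proposition 1

Let arm 1 be better by $g>0$. Fix $t$, and put $f=K_t(1)/t$ and $y_i=\chi_i(1)-f$. Define the symmetric matrix $\Gamma$ by $\Gamma_{in}=\prod_{l=i+1}^n\gamma_l$ for $i\le n$. Separating the rewards into conditional means and noise gives, almost surely,

$$tf(1-f)[Q_t(1)-Q_t(0)]=g\sum_{i\le n\le t}\Gamma_{in}y_iy_n+O(t^{b+1/2}\sqrt{\log t}).$$

The matrix $\Gamma$ is the covariance of the unit-variance process $X_i=\gamma_iX_{i-1}+\sqrt{1-\gamma_i^2}\,Z_i$, where the $Z_i$ are independent standard normal variables. It is therefore positive semidefinite, and the sum is at least $\frac12\sum y_i^2=\frac12tf(1-f)$.

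The floor keeps $f(1-f)$ eventually bounded away from zero, so $\liminf[Q_t(1)-Q_t(0)]\ge g/2$. Since $\sum\epsilon_t=\infty$, the policy reaches $1-\delta$ and stays there. $\square$

### Proof of Theorem 2

Fix $1<c'<c$. Put $\theta_t=(\log t)^{-c'}$, $x_t=\pi_t-\pi^*$, and $R^*=R(\pi^*)$. It suffices to show that, for each large $n$, the event

$$\mathcal E=\{|x_t|\le\theta_t\text{ for all }t\ge n\}$$

has probability zero. Modify the process to use $\pi^*$ forever from the first time $t\ge n$ at which this bound would fail. The bound then always holds after $n$, and nothing changes on $\mathcal E$. The estimates below hold almost surely for large $t$, and we discard finitely many initial terms where necessary. Define

$$L_t=\frac1t\sum_{n\le i\le t}[R^*-R(\pi_i)],\qquad S_t=\sum_{i\le t}|\pi_{i+1}-\pi_i|.$$

By condition 1, $tL_t$ is nonnegative and nondecreasing, and $\sum_{i\le t}|x_i|=O(1+t\sqrt{L_t})$.

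Let $\xi_t$ be $\xi_t^\gamma$ with $\gamma=1$, and let $M_t=\sum_{i\le t}\xi_i$. Then

$$R^*-\bar R_t=L_t-M_t/t+O((1+S_t)/t).\tag{18}$$

Equation 6 and concentration show that both $|R^*-\bar R_t|$ and $|u_t|$ are $O(L_t+S_t/t+\sqrt{\log t/t})$.

**Step 1: Expansion of the values.** For $j=(m,a)$, let $f_j=P^{\pi^*}(m)\pi^*(a|m)$. By the fixed-policy form of equation 6, the count of $j$ in a window of length $l$ ending at $t$ is $f_jl+O(\sum|x_i|+\sqrt{l\log t})$. Together with relaxation, this gives

$$K_t(j)=f_jt\,(1+O(\theta_t)),\qquad e_t(j)=f_j^{1+b}t^b(1+O(\theta_t)).$$

Sum equation 8 up to $t$. Replacing $(\pi_i,\gamma)$ by $(\pi^*,1)$ in $Y_i$ and using the fixed-policy form gives

$$\sum\chi_iY_i=K_t(j)Q^{\pi^*}(j)+O(t\sqrt{L_t}+t^{1-b}).$$

The differences $\gamma e_{i-1}\xi_i^\gamma-f_j^{1+b}i^b\xi_i$ are martingale increments of size $O(\theta_ii^b)$. Since $\theta_t\sqrt{\log t}\to0$, their sum is $O(t^{b+1/2})$. Summation by parts gives

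$$\sum i^b\xi_i=\sum i^b[r_i-R(\pi_i)]+O(t^b(1+S_t)).$$

Finally, in $\sum e_i[R(\pi_i)-\bar R_t]$, replacing $e_i$ by $f_j^{1+b}i^b$ costs $O(1+\theta_tt^{1+b}(L_t+|R^*-\bar R_t|))$. Adding these estimates, dividing by $t^bK_t(j)$, and using $b\ge1/4$, we obtain

$$t^{-b}[Q_t(j)-Q^{\pi^*}(j)]=f_j^bu_t+O(E_t+S_t/t),\tag{19}$$

where $E_t=\theta_tL_t+t^{-1/4}\sqrt{L_t}+t^{-1/2}$.

**Step 2: Total movement of the policy.** From now on we work on $\mathcal E$. The projection inequality gives

$$|\pi_{i+1}-\pi_i|^2\le\epsilon_i\sum_jQ_i(j)[x_{i+1}(j)-x_i(j)].$$

Summing by parts over $t<i\le2t$,

$$\sum_i|\pi_{i+1}-\pi_i|^2\le O(\max|Q_i(j)|)+\Big|\sum_{i,j}\epsilon_ix_i(j)[Q_i(j)-Q_{i-1}(j)]\Big|.\tag{20}$$

By equation 7 the right side is $O(t^b)$. Cauchy–Schwarz and $b<1/3$ then give $S_t=O(t^{1-b})$. Equation 19 now shows that $\max|Q_i(j)|=O(1+t^bL_{2t})$ on this block.

We use these bounds to sharpen equation 20. Substitute equation 7, and replace $e_i/K_i-C_i/i$ by its preceding value, at total cost $O(1)$. The coefficient of $r_i-\bar R_{i-1}$ is then predictable. It has size $O(t^{b-1})$ and total variation $O(1)$ on the block. By equation 6, replacing $r_i$ by $R(\pi_i)$ costs $O(1)$. The remaining terms sum to $O(1+t^bL_{2t})$.

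Apply Cauchy–Schwarz again and sum over dyadic blocks, using the monotonicity of $tL_t$. This yields

$$S_t/t=O(t^{-1/2}+t^{-1/3}\sqrt{L_t})=O(E_t).\tag{21}$$

**Step 3: The rewards have almost no trend.** Let $j,j'$ be the two pairs in condition 2, and let $m$ be their message. Probability can be moved in either direction between them, so local maximality gives $Q^{\pi^*}(j)=Q^{\pi^*}(j')$. Hence

$$D_t:=t^{-b}[Q_t(j)-Q_t(j')]=(f_j^b-f_{j'}^b)u_t+O(E_t),$$

and the coefficient of $u_t$ is nonzero.

For large $i$, both actions are above the floor. Whenever $m_i=m$, the update then changes the difference of their probabilities by exactly $\epsilon i^{b-\nu}D_i$. Since $1+b-\nu\ge1/2$, summation by parts gives

$$\sum_{t<i\le2t}\mathbf 1\{m_i=m\}\,D_i/i=O(t^{-1/2}).$$

The sequence $D_i$ changes by $O(1/i)$ per step. In windows of length of order $t^{1/4}$, the frequency of $m$ is $P^{\pi^*}(m)+O(\theta_t)$. We may therefore replace the indicator by $P^{\pi^*}(m)$, at cost $O(\theta_t\max|D_i|+t^{-3/4})=O(\max E_i)$. It follows that

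$$\sum_{t<i\le2t}u_i/i=O\big(\max_{t<i\le2t}E_i\big).$$

Put $\hat L_t=\sup_{i\ge t}L_i$ and $\psi_t=\sqrt{\log\log t/t}$. We have $\tilde R_t\to R^*$, $\sum_{l\ge0}\theta_{2^lt}\to0$, and $t^{-1/2}=o(\psi_t)$. Summing equation 5 from $t$ to infinity therefore gives

$$R^*-\tilde R_t=o(\hat L_t+\psi_t).\tag{22}$$

**Step 4: The fluctuations are too large.** Let $\tilde L_t$ and $\tilde M_t$ be the $\lambda_i$-weighted averages of $L_i$ and $M_i/i$. By equation 21, the error in equation 18 is $o(L_t+\psi_t)$. Averaging equation 18 and using equation 22,

$$(1+o(1))\tilde L_t=\tilde M_t+o(\hat L_t+\psi_t).\tag{23}$$

The martingale $M_t$ has bounded increments. By the fixed-policy form of equation 6, its predictable variance is almost surely asymptotic to $\sigma^2t$. For such a martingale, the functional law of the iterated logarithm (Strassen, 1964, 1967) says the following. Almost surely, the functions $w\mapsto M_{\lfloor wt\rfloor}/(\sqrt2\sigma t\psi_t)$ on $[0,1]$ are relatively compact under uniform convergence. Their limit points are exactly the absolutely continuous $\phi$ with $\phi(0)=0$ and $\int\phi'^2\le1$.

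Along a subsequence with limit $\phi$, the ratio $\tilde M_t/\psi_t$ tends to $\sqrt2\sigma(1+b)\int_0^1w^{b-1}\phi(w)\,dw$. Compactness, and the choice $\phi(w)=-w$, give

$$\tilde M_t=O(\psi_t),\qquad\liminf_t\tilde M_t/\psi_t\le-\sqrt2\sigma<0.\tag{24}$$

Monotonicity of $tL_t$ implies $L_t=O(\tilde L_{2t})$. Equations 23 and 24 therefore give $L_t\le O(\psi_t)+o(\hat L_t)$. Taking suprema over later times shows that $\hat L_t=O(\psi_t)$. Since $\tilde L_t\ge0$, equation 23 now implies $\liminf\tilde M_t/\psi_t\ge0$. This contradicts equation 24, so $\mathcal E$ has probability zero. $\square$
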